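\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{exe}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\dL}{\,{\mathrm d}L}

\begin{document}

\title[Observation sets with a closed formula]{Observation sets with a closed formula for the prediction error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The prediction error of a univariate stationary sequence is known explicitly in terms of the spectral density if the observation set is a half-line or a periodic set, up to finitely many points. We show that little else is possible. By a closed formula we mean a finite composition of smooth pointwise operations and Fourier multipliers with bounded symbols, all of which may depend on the observation set. If such a formula gives the error on some non-empty open set of smooth positive densities, then the observation set differs, by a set of upper Banach density zero, from the union of a $q$-periodic set and at most one half of a residue class modulo $q$. If the multipliers are restricted to rotations, harmonic conjugation and convolutions with integrable functions, a formula exists if and only if the difference is finite. The necessary conditions extend to the multivariate prediction problem of Helson--Lowdenslager type, for constraint sets bounded away from zero and formulas valid for all smooth positive definite densities.
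\end{abstract}

\maketitle

\section{Introduction}\label{s1}

Two formulas of G.~Szeg\H{o} and A.~N.~Kolmogorov are the model for explicit results in linear prediction theory. The aim of this paper is to find the observation sets for which a formula of this kind can exist.

Let $L$ be the normalized Lebesgue measure on the circle $\T$ and let $e_s(\theta)=e^{{\bf i}s\theta}$. Suppose that a stationary sequence with spectral density $w$ is observed on a set $\cO\subseteq\Z\setminus\{0\}$. The mean square error of the best linear estimate of its value at $0$ is
\[
 d(\cO;w)=\inf\Big\{\int|1-p|^2w\dL : p\in{\rm span}\{e_s:s\in\cO\}\Big\}.
\]

\begin{thm}{\rm \cite{Sz,Ko}}
For positive continuous $w$,
\[
 d(-\N;w)=\exp\int\log w\dL,\qquad d(\Z\setminus\{0\};w)=\Big(\int w^{-1}\dL\Big)^{-1}.
\]
\end{thm}

Helson and Lowdenslager \cite{HL} and Wiener and Masani \cite{WM} extended the first formula to the determinant of the prediction error matrix. Recently Frank, Klotz and Lasarow \cite{FKL} posed the problem of Helson and Lowdenslager for arbitrary constraint sets and arbitrary $\cO$. Their method needs explicit information on the prediction error matrix, and they list five families of observation sets for which it is available. We ask whether this list can be extended substantially. For this, the word ``formula'' needs a definition.

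\begin{dfn}\label{d1.2}
A \emph{filter} is a linear operator $e_s\mapsto m(s)e_s$ with a bounded symbol $m:\Z\to\mathbb C$. A \emph{closed formula} is a finite list of functions $f_0=w,f_1,\dots,f_N$ on $\T$ in which every $f_j$, $j\ge1$, is either the image of an earlier function under a filter or has the form
\[
 f_j(\theta)=\phi_j(\theta,f_0(\theta),\dots,f_{j-1}(\theta)).
\]
Here $\phi_j$ is a complex-valued $C^\infty$ function on an open subset of $\T\times\mathbb C^j$. The filters and the $\phi_j$ do not depend on $w$. The formula is \emph{elementary} if each of its filters is a rotation, the harmonic conjugation, or a convolution with an integrable function. The set $\cO$ \emph{admits} the formula if, for all $w$ in some non-empty open set of positive functions in $C^\infty(\T;\mathbb R)$, all steps are defined and $f_N$ is the constant $d(\cO;w)$.
\end{dfn}

Integration is a filter, and so is the projection onto any set of frequencies, in particular onto $\cO$ itself. Differentiation and infinite iterations are not admitted.

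We call a subset of $\Z$ \emph{classical} if, for some $q\in\N$, it has the form
\begin{equation}\label{f1.1}
 R\qquad\text{or}\qquad R\cup(a+q\N)\qquad\text{or}\qquad R\cup(a-q\N),
\end{equation}
where $a\in\Z$ and $R+q=R$. We call $A\subseteq\Z$ \emph{negligible} if it has upper Banach density zero, i.e.\ $\sup_t|A\cap[t,t+m)|=o(m)$.

\begin{thm}\label{t1.3}
If a set $\cO\subseteq\Z\setminus\{0\}$ admits a closed formula, then it differs from a classical set by a negligible set.
\end{thm}

\begin{thm}\label{t1.4}
A set $\cO\subseteq\Z\setminus\{0\}$ admits an elementary closed formula if and only if it differs from a classical set by a finite set. In this case one formula is valid for all smooth positive $w$.
\end{thm}

No regularity of $\cO$ is assumed. For example, there is no closed formula for prediction from a past with the weekends missing, or from a past sampled along an irrational Beatty sequence. We do not know whether a non-elementary formula can exist when the negligible set in Theorem \ref{t1.3} is infinite, e.g.\ for $\cO=\{-2^k:k\in\N\}$.

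Section \ref{s2} gives the formulas for classical sets. It also shows that a closed formula forces a combinatorial structure of bounded height on all Taylor coefficients of $d(\cO;\cdot)$. In Section \ref{s3} this structure makes a certain Lie algebra solvable, which forces differences between limits of translates of $\cO$ to be cosets. Section \ref{s4} derives two further restrictions, by Ramsey theory and by invariant means. Section \ref{s5} combines the three restrictions and proves both theorems. Section \ref{s6} contains examples and the multivariate problem.

Some of the tools are borrowed. Testing a finite formula on nested commutators is the idea of Arnold's proof of Abel's theorem, cf.~\cite{Al}. We also use the argument with zero-free entire functions from \cite{KZ}, and an interchange of means familiar from weakly almost periodic functions \cite{Eb}. We know of no earlier non-existence theorem of this kind for observation sets. For the related problem of matrix factorization, the lack of a general constructive method is discussed in \cite{KAMR}, and Qiu \cite{Q} showed that the solution is not invariant under rearrangements of the density. The positive results closest to ours concern the following sets, all of which are classical up to finitely many points:
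\begin{itemize}
\item the past, cf.~\cite{Sz,Ko,HL,WM};
\item the set $\Z\setminus\{0\}$, cf.~\cite{Ko,MW};
\item the past with finitely many points added or removed, cf.~\cite{Na,CMP,KL};
\item periodic sets, cf.~\cite{Ya,KM}.
\end{itemize}

\section{Preliminaries and the classical sets}\label{s2}

We begin with the easy half of Theorem \ref{t1.4}, which combines standard techniques.

\begin{pro}\label{p2.1}
If $\cO$ differs from a classical set by a finite set, then an elementary closed formula gives $d(\cO;w)$ for all smooth positive $w$.
\end{pro}

\begin{proof}
Let $\Pi_A$ be the orthoprojection of $L^2(w)$ onto the closed span of $\{e_s:s\in A\}$. Since $d(\cO;w)=\int|1-\Pi_\cO1|^2w\dL$, it suffices to obtain $\Pi_\cO f$ from smooth $w$ and $f$ by elementary steps. Let $E$ be the average of the rotations by multiples of $2\pi/q$.

If $R$ consists of the distinct classes $a_i+q\Z$, then $\Pi_Rf=\sum_ip_ie_{a_i}$, where the $p_i$ solve the pointwise positive definite system $\sum_ip_iE(we_{a_i-a_j})=E(wfe_{-a_j})$.

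For $a\notin R$ put $g=e_a-\Pi_Re_a$. Since $E(ge_{-a})=1$, the function $v=E(|g|^2w)$ is positive. Let $P_+$ be the Riesz projection and let $h=\exp(P_+\log v-\frac12\int\log v\dL)$, so that $v=|h|^2$. For $A=R\cup\{a,a+q,a+2q,\dots\}$ the normal equations give
\[
 \Pi_Af=\Pi_Rf+g\,h^{-1}P_+\big(\bar h^{-1}E(f\bar gw)\big).
\]
The other half of a residue class is treated symmetrically.

Finally, adjoining a point $t$ to $A$ adds the projection onto $e_t-\Pi_Ae_t$. Removing a point $t$ subtracts the projection onto $\Pi_A(e_t/w)$.
\end{proof}

We have to work on all groups $\Gamma=\Z^r$. The characters of the dual torus are again denoted by $e_s$, and $\|\cdot\|_1$ is the norm of its Wiener algebra $\ell^1(\Gamma)$. Functions on the torus also stand for multiplication operators. For $\chi:\Gamma\to\{0,1\}$ let $P_\chi e_s=\chi(s)e_s$. For positive $w$ in the Wiener algebra put
\[
 G_\chi=(P_\chi wP_\chi)^{-1}P_\chi,
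\]
where the inverse is taken on the range of $P_\chi$ in $L^2$. Suppose that $\chi(0)=0$ and write $G=G_\chi$. The prediction error is then $d=\langle w\psi,\psi\rangle$, where $\psi$ is the function $1-Gw$. If $\|w-1\|_1<1/2$, the Neumann series shows that $G$ is bounded on the Wiener algebra and that $\psi$ has no zeros.

The derivatives of $G$, $\psi$ and $d$ in a real direction $V$ are $-GVG$, $-GV\psi$ and $\langle V\psi,\psi\rangle$. Hence the $k$-th derivative of $d$, extended complex-linearly and evaluated on characters, is $(-1)^{k-1}$ times
\begin{equation}\label{f2.1}
 \Psi_w(s_1,\dots,s_k)=\sum_\pi\langle e_{s_{\pi(k)}}G\cdots Ge_{s_{\pi(2)}}Ge_{s_{\pi(1)}}\psi,\psi\rangle,
\end{equation}
where $\pi$ runs through all permutations. For $w=1$ this vanishes unless $\sum s_i=0$, and then
\begin{equation}\label{f2.2}
 \Psi_1(s_1,\dots,s_k)=\sum_\pi\prod_{j<k}\chi(s_{\pi(1)}+\dots+s_{\pi(j)}).
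\end{equation}

\begin{dfn}
A family $\cF$ of non-empty subsets of $\{1,\dots,k\}$ is \emph{laminar} if any two members are disjoint or nested. Its \emph{height} is the largest number of sets in a chain. Put $s_S=\sum_{i\in S}s_i$. An \emph{$\cF$-product} is a function $\prod_{S\in\cF}m_S(s_S)$ on $\Gamma^k$ with bounded functions $m_S$. Let $\cD_h$ be the uniformly closed linear span of all $\cF$-products with $\cF$ laminar of height at most $h$. We say that $\chi$ has \emph{finite depth} if $\chi(0)=0$ and there is an $h$ such that $\Psi_1\in\cD_h$ for every $k$.
\end{dfn}

\begin{lem}\label{l2.3}
\begin{itemize}
\item[(i)] If, for one positive $w$ in the Wiener algebra, $\Psi_w\in\cD_h$ for every $k$, then this holds for all such $w$.
\item[(ii)] Let $\chi$ have finite depth on $\Z$. If $\varphi_\nu:\Gamma\to\Z$ are homomorphisms and $\xi=\lim\chi\circ\varphi_\nu$ pointwise, then $\xi$ has finite depth.
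\end{itemize}
\end{lem}

\begin{proof}
(i) Fixing some of the variables preserves $\cD_h$. Since $\|G\|\le1/\min w$, for real $V$ with $\|V\|_1<\min w$ the Taylor series
\[
 \Psi_{w+V}(s)=\sum_{j\ge0}\frac{(-1)^j}{j!}\sum_{t\in\Gamma^j}\hat V(t_1)\cdots\hat V(t_j)\Psi_w(s,t)
\]
converges uniformly in $s$. Finitely many such steps join any two densities.

(ii) Substitute $\varphi_\nu(s_i)$ in \eqref{f2.2} and take the limit along a free ultrafilter. This sends $\cF$-products to $\cF$-products and does not increase uniform norms. Multiplying by the indicator of $\sum s_i=0$ raises the height by at most one.
\end{proof}

\begin{pro}\label{p2.4}
If $\cO$ admits a closed formula, then its indicator function has finite depth.
\end{pro}

\begin{proof}
Fix $w$ in the open set of validity. Along a finite-dimensional family of real perturbations by trigonometric polynomials, each $f_j$ is jointly smooth in $\theta$ and the parameters. Let $f_j^{(k)}$, $k\ge1$, be its $k$-th derivative, extended complex-linearly. We claim that
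\[
 f_j^{(k)}(e_{s_1},\dots,e_{s_k})=\sum_{t\in\Z}c_t(s)\,e_{t+s_1+\dots+s_k},\qquad c_t\in\cD_j,\quad\sum_t\|c_t\|_\infty<\infty.
\]
This is clear for $j=0$. It passes from $f_j$ to $\bar f_j$, whose coefficients are $\overline{c_{-t}(-s)}$. A filter multiplies $c_t$ by $m(t+s_1+\dots+s_k)$, which raises the height by at most one. For a pointwise step the chain rule gives a finite sum over partitions of $\{1,\dots,k\}$. Each term is a smooth function of $\theta$ times a product of derivatives of earlier functions or their conjugates, one for each part. A union of laminar families on disjoint parts has no greater height, so the claim follows. Integrating $f_N^{(k)}$ gives $\Psi_w\in\cD_{N+1}$. Now apply Lemma \ref{l2.3}(i).
\end{proof}

We recall some facts on ultrafilters, cf.~\cite{HS}. For a lattice $\Lambda\cong\Z^r$ the ultrafilters form a semigroup $\beta\Lambda$ with
\[
 \lim_{t\to p+p'}m(t)=\lim_{t\to p}\lim_{t'\to p'}m(t+t').
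\]
Every left or right ideal contains a minimal one. A minimal left ideal and a minimal right ideal intersect in a group. The identities of these groups are the \emph{minimal idempotents}, and their members are the \emph{central} sets. Two idempotents satisfy $u+v=u$ if they lie in the same minimal left ideal, and $u+v=v$ if they lie in the same minimal right ideal. Every idempotent contains $q\Lambda$ for all $q\in\N$.

\begin{lem}\label{l2.5}
Let $A\subseteq\Lambda$.
\begin{itemize}
\item[(i)] If, for some $q\in\N$, the set $\{t:qt\in A\}$ contains arbitrarily large cubes, then every minimal right ideal has an idempotent containing $A$.
\item[(ii)] If $A$ is a union of cosets of subgroups of finite index and meets every $q\Lambda$, then $A$ is central.
\end{itemize}
\end{lem}

\begin{proof}
(i) Choose $p$ containing $q\Lambda$ and all sets $A-qt$. A minimal left ideal inside $\beta\Lambda+p$ has an idempotent $p'+p$ in the given right ideal. Then $q\Lambda\in p'$, so $A\in p'+p$.

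(ii) Choose $p$ containing $A$ and all $q\Lambda$, and a minimal idempotent $p+p'$ in the right ideal $p+\beta\Lambda$. Then $p'$ contains all $q\Lambda$, so $A\in p+p'$.
\end{proof}

By a \emph{tree} on a finite set we mean a recursive partition of it. The set itself is a block. Every block with more than one element, called a \emph{node}, is partitioned into at least two blocks, its \emph{children}. The tree is \emph{$m$-deep} if every element lies in at least $m$ nodes. We enumerate the nodes so that children precede their parents. A set $S$ \emph{splits} $B$ if both $B\cap S$ and $B\setminus S$ are non-empty.

\section{Ordered frequencies and cosets}\label{s3}

A \emph{pattern} of $\chi:\Z\to\{0,1\}$ is a pointwise limit of functions $\chi\circ\varphi_\nu$ with affine maps $\varphi_\nu:\Z^r\to\Z$. We identify $\Z$ with the first axis of $\Z^r$. For $p\in\beta\Z$ put $(p\xi)(y)=\lim_{N\to p}\xi(y+N)$.

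\begin{thm}\label{t3.1}
Let $\chi$ have finite depth and let $\xi$ be a pattern of $\chi$. Let $u,v\in\beta\Z$ be idempotents in a common minimal left ideal or in a common minimal right ideal. If $u\xi\ne v\xi$, then $u\xi-v\xi=\pm1_K$ for a coset $K$ of some subgroup $K_0$, and $u\xi$, $v\xi$ are invariant under $K_0$.
\end{thm}

The proof needs two lemmas. In a binary tree, declare one child of each node to be the upper one. This defines a linear order in which every block is an interval. Give these orders signs which change whenever one node is reversed, as in the expansion of an iterated commutator.

\begin{lem}\label{l3.2}
Let the binary tree be $(h+1)$-deep and let $\cF$ be laminar of height at most $h$. If a function of the order depends only on $(\max S)_{S\in\cF}$, then its signed sum over these orders is zero.
\end{lem}

\begin{proof}
For a given order call a node $B$ \emph{active} if some $S\in\cF$ meets both its children and has $\max S\in B$. Reversing an inactive node changes no $\max S$, and hence preserves the set of active nodes. So reversing the first inactive node is a sign-changing involution, provided that such a node always exists.

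Suppose that all nodes are active. For each block $B$ we construct $S_B\supseteq B$ with $\max S_B\in B$, and with $S_B\in\cF$ if $B$ is a node. For singletons take $S_B=B$. Let $B$ have the upper child $B'$ and the lower child $B''$, and let $S$ make $B$ active. The set $S_{B''}$ meets $S$ and misses $B'$, so $S_{B''}\subsetneq S$. The sets $S$ and $S_{B'}$ meet, and we take the larger one as $S_B$. Then $S_{B''}\subsetneq S_B$. Descending through lower children gives a chain of $h+1$ members of $\cF$, a contradiction.
\end{proof}

The next fact is well known.

\begin{lem}\label{l3.3}
A solvable complex Lie algebra $\mathfrak g$ of bounded Hilbert space operators which is closed under adjoints is abelian.
\end{lem}

\begin{proof}
If $A=A^*$ and $[A,[A,Y]]=0$, then $e^{{\bf i}tA}Ye^{-{\bf i}tA}=Y+{\bf i}t[A,Y]$ is bounded in $t$, so $[A,Y]=0$. If $\mathfrak g$ is not abelian, replace it by the last non-abelian term of its derived series. The observation, applied to $A\in[\mathfrak g,\mathfrak g]$, shows that $[\mathfrak g,\mathfrak g]$ is central. Applied next to $A\in\mathfrak g$, it shows that $\mathfrak g$ is abelian, a contradiction.
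\end{proof}

\begin{proof}[Proof of Theorem \ref{t3.1}]
By Lemma \ref{l2.3}(ii), a pattern is the restriction to $\Z^r\times\{1\}$ of a function of finite depth on $\Z^{r+1}$. The assertion passes to such restrictions. So we may assume that $\xi$ itself has finite depth on $\Gamma$, with height $h$. Let $w$ be real with $\|w-1\|_1<1/2$. Put $\check\xi(y)=\xi(-y)$ and
\[
 D=G_{u\xi}-G_{v\xi},\qquad\check D=G_{u\check\xi}-G_{v\check\xi}.
\]

\emph{Step 1: an ordered limit.} Fix $y_0,\dots,y_k\in\Gamma$ and a linear order on $\{1,\dots,k\}$. For a bounded function $F$ on $\Gamma^{k+1}$ put
\[
 \Theta(F)=\sum_{p\in\{u,v\}^k}(-1)^{|\{i:p_i=v\}|}\lim F\Big(y_0-\sum_iN_i,\,y_1+N_1,\dots,y_k+N_k\Big).
\]
Here $\lim$ is the iterated limit $N_i\to p_i$. Limits with larger index in the given order stand outside in the case of a left ideal, and inside in the case of a right ideal. In both cases every bounded $m$ satisfies
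\begin{equation}\label{f3.1}
 \lim m(N_S)=\lim_{N\to p_{\max S}}m(N).
\end{equation}
Let $\cF$ be laminar on $\{0,\dots,k\}$ of height at most $h$. Replace the members containing $0$ by their complements, omitting the empty set. The result $\cF'$ is laminar of height at most $2h$. By \eqref{f3.1}, the value of $\Theta$ on an $\cF$-product depends on the order only through $(\max S)_{S\in\cF'}$.

Next we compute $\Theta(\Psi_w)$. The transpose of $G_\xi$ for the pairing $\int fg\dL$ is $G_{\check\xi}$. Thus $\Psi_w(s_0,\dots,s_k)$ is the sum of the terms
\[
 \int e_{s_0}\,\big(G_\xi e_{s_{i_a}}\cdots G_\xi e_{s_{i_1}}\psi\big)\big(G_{\check\xi}e_{s_{j_b}}\cdots G_{\check\xi}e_{s_{j_1}}\bar\psi\big)\dL
\]
over all ways of distributing $\{1,\dots,k\}$ into two ordered lists. The operator $e_{-N}G_\xi e_N=G_{\xi(\cdot+N)}$ tends strongly to $G_{p\xi}$ as $N\to p$. By \eqref{f3.1}, the limit of a term depends on $p_i$ only if $i$ is the maximum of an initial segment of its list. So only the terms with two increasing lists survive the signed sum. Let $\mu(f\otimes g)=fg$ and $Z_y=De_y\otimes1+1\otimes\check De_y$. If $i_1,\dots,i_k$ is the increasing enumeration, we obtain
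\begin{equation}\label{f3.2}
 \Theta(\Psi_w)=\int e_{y_0}\,\mu\big(Z_{y_{i_k}}\cdots Z_{y_{i_1}}(\psi\otimes\bar\psi)\big)\dL.
\end{equation}

\emph{Step 2: solvability.} Let $\mathfrak f$ be the free Lie algebra on the letters $y\in\Gamma$. Let $\rho$ and $\check\rho$ be its representations $y\mapsto De_y$ and $y\mapsto\check De_y$ on the Wiener algebra. The term $\mathfrak n=\mathfrak f^{(2h+1)}$ of the derived series is spanned by commutators along $(2h+1)$-deep trees. Apply Lemma \ref{l3.2} to the letters of such a commutator, with any number of further letters placed below them in a fixed order. Since $\Psi_w\in\cD_h$ and $y_0$ is arbitrary, \eqref{f3.2} gives $\mu(ZZ'(\psi\otimes\bar\psi))=0$ whenever $Z$ is such a commutator of the $Z_y$ and $Z'$ is a product of them. Expanding the exponentials, we get
\[
 \big(e^{t\rho(l)}e^{t'\rho(l')}\psi\big)\big(e^{t\check\rho(l)}e^{t'\check\rho(l')}\bar\psi\big)=|\psi|^2,\qquad l,l'\in\mathfrak n,\quad t,t'\in\mathbb C.
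\]
At each point of the torus the first factor is therefore an entire function of exponential type in $(t,t')$ without zeros. So it is the exponential of an affine function, which gives
\[
 \psi\cdot\rho(l)\rho(l')\psi=(\rho(l)\psi)(\rho(l')\psi).
\]
The right-hand side is symmetric in $l,l'$. Hence $\rho(l)\psi=0$ for all $l\in[\mathfrak n,\mathfrak n]$. As $[\mathfrak n,\mathfrak n]$ is an ideal, also $\rho(l)De_y\psi=\rho([l,y])\psi=0$. The functions $e_y\psi$ span a dense subspace of $L^2$, so $\rho(l)D=0$. Consequently, \emph{the operators $De_y$, restricted to the closure of the range of $D$ in $L^2$, generate a solvable Lie algebra.}

\emph{Step 3: the coset.} Take $w=1$ and let $K$ be the support of $u\xi-v\xi$. On $\ell^2(K)$ the operator $D$ is a diagonal operator $J$ with entries $\pm1$. The generators are $JU_y$, where $U_y$ is the compression of $e_y$. The Lie algebra contains $J$, and so it is invariant under $Y\mapsto JYJ=Y-\frac12[J,[J,Y]]$. Since $(JU_y)^*=J(JU_{-y})J$, it is closed under adjoints, and hence abelian by Lemma \ref{l3.3}. From $JU_y=U_yJ$ for all $y$ we get $J=\pm1$. From $U_aU_b=U_bU_a$ we see that $t,t+a,t+a+b\in K$ implies $t+b\in K$. Thus $K$ is a coset of a subgroup $K_0$.

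\emph{Step 4: invariance.} Interchanging $u$ and $v$ if necessary, we have $v\xi=1_R$ and $u\xi=1_R+1_K$. We index $P$ and $G$ by sets in place of their indicators. For $w$ near $1$, block inversion gives $D=BC^{-1}B^*$, where $B=(1-G_Rw)|_{\ell^2(K)}$ and $C=B^*wB$. Put $A_y=B^*e_yB$. By Step 2 the operators $C^{-1/2}A_yC^{-1/2}$ generate a solvable Lie algebra, which is closed under adjoints. Hence $A_bC^{-1}A_c=A_cC^{-1}A_b$.

Take $b\notin K_0$ and $c\in K_0$. At $w=1$ we have $A_b=0$, $C=1$ and $A_c=U_c$. Differentiating there in a direction $V$ shows that $P_K(e_bP_RV+VP_Re_b)P_K$ commutes with $U_c$. By linearity we may take $V=e_a$ with $a+b\in K_0$. It follows that $1_R(t+a)+1_R(t+b)$ is constant in $t\in K$. Thus
\[
 1_R(t+a+c)-1_R(t+a)=1_R(t+b)-1_R(t+b+c).
\]
For fixed $a\notin K_0$ we may vary $b$ in $-a+K_0$ so as to keep $t+b$ fixed. So the left-hand side does not depend on $t\in K$. Since $1_R$ is bounded, it vanishes. Hence $R$ is invariant under $K_0$.
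\end{proof}

\section{Cancelling frequencies}\label{s4}

In this section $\chi:\Z\to\{0,1\}$ has finite depth. Let $(Tz)(t)=z(t+1)$ and let $X$ be the closure of $\{T^N\chi:N\in\Z\}$ in $\{0,1\}^\Z$. We attach to each node of a tree frequencies which cancel within that node.

Given a laminar family $\cF$, adjoin to it the singletons and the whole index set. The \emph{hull} of a non-empty set is the smallest member of the enlarged family containing it.

\begin{lem}\label{l4.1}
Let $\cF$ have height at most $h$. Every $(h+2)$-deep tree on a subset of the index set has a node with the same hull as each of its children.
\end{lem}

\begin{proof}
Otherwise we could always descend to a child with a smaller hull, and would obtain a chain of $h+3$ hulls.
\end{proof}

For $\ell\in\{2,3\}$ let $\Lambda_\ell=\{a\in\Z^\ell:\sum a_i=0\}$. For $z\in X$ define, in analogy with \eqref{f2.2},
\[
 F_z(a_1,a_2)=z(a_1)+z(-a_1),\qquad F_z(a_1,a_2,a_3)=\sum_{i\ne j}z(a_i)z(-a_j).
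\]

\begin{thm}\label{t4.2}
For $z\in X$ and $\ell\in\{2,3\}$, the set $\{(a,b):F_z(a)\ne F_z(b)\}$ is not central in $\Lambda=\Lambda_\ell\times\Lambda_\ell$.
\end{thm}

We use the following extension of Deuber's theorem \cite{De}, a consequence of the central sets theorem.

\begin{lem}\label{l4.3}{\rm \cite{BJM}}
Let $C$ be central in a lattice $\Lambda$. For $1\le i\le r$ let $\Phi_i$ be a finite set of homomorphisms $\Lambda^{r-i}\to\Lambda$. Then there are $g_1,\dots,g_r\in\Lambda$ with $g_i+\varphi(g_{i+1},\dots,g_r)\in C$ for all $i$ and all $\varphi\in\Phi_i$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{t4.2}]
Write $z=\lim T^{y_\nu}\chi$. Along a subsequence, $\xi(t,j)=\lim\chi(t+jy_\nu)$ exists. It has finite depth on $\Z^2$, say with height $h$. Let $p$ be a minimal idempotent of $\beta\Lambda$. Let $\Sigma$ be the set of the coordinate forms $\pm a_i,\pm b_i$ on $\Lambda$. For $\lambda\in\Sigma$ and a bounded function $m$ on $\Z^2$ write $m[\lambda,j]=\lim_{g\to p}m(\lambda(g),j)$. We have to show that
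\[
 \delta_j=\lim_{(a,b)\to p}\big(F_{\xi(\cdot,j)}(a)-F_{\xi(\cdot,j)}(b)\big)
\]
vanishes for $j=1$. We prove this for $j=0,\pm1$.

\emph{Step 1: the test.} Take a tree on the variables of \eqref{f2.2} whose nodes have two or three children. Fix the second coordinates of the variables, with sum zero. Give each node two \emph{options}. An option assigns to the children forms from $\Sigma$ with sum zero. Given $g_B\in\Lambda$ and an option for each node $B$, build the first coordinates as follows: for each child of $B$, add the value of its form at $g_B$ to one fixed variable of that child.

For a non-empty proper subset $S$ of the variables let $B(S)$ be the first node which $S$ splits. Then $S\cap B(S)$ is a union of children. So the first coordinate of $s_S$ is $\lambda(g_{B(S)})$ plus a linear form in the later $g_B$. Here $\lambda\in\Sigma$ depends only on $S\cap B(S)$ and the option at $B(S)$.

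Since $\lambda$ maps onto $\Z$, the remainder has the form $\lambda\circ\varphi$ with a homomorphism $\varphi$. Given finitely many bounded functions $m$, apply Lemma \ref{l4.3} to the set $C\in p$ on which all relevant values $m(\lambda(g),j)$ are close to $m[\lambda,j]$. We obtain $g_B$ such that each $m(s_S)$ is arbitrarily close to $m[\lambda,j]$, for all $S$ and all options. Here $j$ is the second coordinate of $s_S$.

Now form the alternating sum over the options at all nodes. For an $\cF$-product take the node $B$ of Lemma \ref{l4.1}. A member of $\cF$ containing a child of $B$ contains $B$, so $B(S)\ne B$ for $S\in\cF$. Hence the alternating sum of the limiting values is zero. By uniform approximation we conclude: \emph{if the tree has an $(h+2)$-deep subtree, then the alternating sum of \eqref{f2.2} vanishes, where each factor $\xi(s_S)$ is read as $\xi[\lambda,j]$.}

\emph{Step 2: $\ell=2$.} For an ordering $\pi$ of the variables call a node \emph{separated} if, of any two of its children, one lies entirely before the other. If a binary node is not separated, it is not $B(S)$ for any initial segment $S$, and $\pi$ contributes nothing. So only orderings in which all blocks are intervals count.

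Let the \emph{core} be an $(h+2)$-deep tree with an even number $n$ of nodes, each with $\ell$ children. Its options are $(a_i)_i$ and $(b_i)_i$, and its variables have second coordinate zero. If the variables preceding the core have second coordinates with sum $j$, the sum over its orderings and options is $\delta_j^n$. The test for the core alone gives $\delta_0=0$.

Now adjoin two variables $s_+$, $s_-$ with second coordinates $1$, $-1$. Adjoin a node $B_1$ whose children are $s_+$ and the core, and a node $B_2$ whose children are $B_1$ and $s_-$. For $\lambda,\lambda'\in\Sigma$ give both nodes the options $(\lambda,-\lambda)$ and $(\lambda',-\lambda')$. Since $\delta_0=0$, only the arrangements with the core between $s_+$ and $s_-$ contribute. We get
\[
 \big(\xi[\lambda,1]-\xi[\lambda',1]\big)^2\delta_1^n+\big(\xi[-\lambda,-1]-\xi[-\lambda',-1]\big)^2\delta_{-1}^n=0.
\]
Both terms are non-negative. If $\delta_j\ne0$, then $\xi[\cdot,j]$ is not constant on $\Sigma$. Hence $\delta_{\pm1}=0$.

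\emph{Step 3: $\ell=3$.} Step 2, with a binary core and the options $(a_i,-a_i)$, $(b_i,-b_i)$, gives
\begin{equation}\label{f4.1}
 \xi[a_i,j]+\xi[-a_i,j]=\xi[b_i,j]+\xi[-b_i,j],\qquad j=0,\pm1.
\end{equation}
We can repeat Step 2 with a ternary core, once we know that the orderings with a non-separated node contribute zero in total.

Let $B$ be the last such node. Its ancestors are separated, so $B$ is an interval. An initial segment ending strictly inside $B$ splits only $B$, ancestors of $B$ and descendants of $B$. At most one initial segment has $B(S)=B$. If there is none, the contribution is zero. If there is one, then $B$ is ternary, one child stands at an end of $B$, and the other two are interlaced. Move that child, say the $i$-th, to the other end of $B$. This is an involution. It interchanges $\xi[a_i,j]$ with $\xi[-a_i,j]$, or $\xi[b_i,j]$ with $\xi[-b_i,j]$, and it preserves the product of the other factors. The two contributions cancel by \eqref{f4.1}.
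\end{proof}

The last restriction concerns densities.

\begin{thm}\label{t4.4}
Let $q\in\N$ and $\gamma(t)=|\chi(t+q)-\chi(t)|$. If $\gamma(t)=\gamma(-t)=0$ on arbitrarily long intervals, then the support of $\gamma$ is negligible.
\end{thm}

\begin{proof}
Let $M_1,M_2$ be translation invariant means on the bounded functions on $\Z$, and let $M=M_1-M_2$. Take the complete binary tree on $k=2^{h+2}$ variables, where $h$ is the height for $\chi$. Start with $s_1=y$ and $s_i=0$ for $i>1$. For each node $B$ add an integer $N_B$ to a fixed variable of its first child and $-N_B$ to a fixed variable of its second child. Let $\Theta$ be the functional which applies $M$ in each $N_B$, beginning with the first node.

We claim that $\Theta$ annihilates an $\cF$-product $F$ if some set $I$ splits both children of a node $B$ and each member of $\cF$ is disjoint from $I$ or comparable with $I$. Since $\sum s_i=y$ is fixed, $F$ is then a bounded function of the variables in $I$ times a bounded function of the others. Fix the $N_{B'}$ for the nodes after $B$, and apply $M_1$ or $M_2$ at each node before $B$. Call the result $f(N_B)$. By invariance of the means, it does not matter how $N_B$ and $-N_B$ are distributed over the variables of the respective children. So for $N_B=a+b$ we may put $\pm a$ inside $I$ and $\pm b$ outside $I$. The iterated mean defines a semi-inner product, and thus $f(a+b)=\langle x_a,x'_b\rangle$ for bounded families in a Hilbert space. Let $x$ be the weak $M_1$-mean of $(x_a)$ and $x'$ the weak $M_2$-mean of $(x'_b)$. Computing $\langle x,x'\rangle$ in the two possible orders gives $M_2f=M_1f$. This proves the claim.

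If $\cF$ has height at most $h$, take the node of Lemma \ref{l4.1}. Its hull is partitioned by the maximal smaller members of the enlarged family, and each child meets at least two parts. Let $I$ be a part meeting both children if there is one. Otherwise let $I$ be the union of one part meeting each child. The claim applies, so $\Theta(\Psi_w)=0$.

Let $\|w-1\|_1<1/2$. By the Neumann series, each term of \eqref{f2.1} is a uniform limit of linear combinations of $\cF$-products, where $\cF$ is the chain of initial segments of $\pi$. If a node is not separated, an initial segment splits both its children, and the claim applies again. In the other terms the $k-1$ operators $G$ correspond to the nodes. After moving the characters $e_{\pm N_B}$ past them, the operator at $B$ is $G_{T^t\chi}$, where $t$ is $\pm N_B$ plus contributions of ancestors of $B$. Its weak mean in $N_B$ does not depend on these contributions. It commutes with $e_1$, and so it is a multiplication operator. Averaging node by node, we obtain
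\[
 0=\Theta(\Psi_w)=\int e_y\,E^{k-1}|\psi|^2\dL,\qquad E=M_N\big(G_{T^N\chi}+G_{T^{-N}\chi}\big).
\]
As $y$ is arbitrary, $E=0$.

Take $w=1+\tau(e_q+e_{-q})$. The constant term of $\langle E1,1\rangle$ and the linear term of $\langle E1,e_q\rangle$ in $\tau$ show that $M$ annihilates
\[
 \chi(N)+\chi(-N)\qquad\text{and}\qquad\chi(N)\chi(N+q)+\chi(-N)\chi(q-N).
\]
Hence it annihilates $\gamma(N)+\gamma(-N)$. By hypothesis one invariant mean of this function is zero, so all are. Since the upper Banach density is attained by an invariant mean, the assertion follows.
\end{proof}

\section{Periodicity}\label{s5}

We keep the notation of Section \ref{s4}. A \emph{minimal set} is a minimal non-empty closed $T$-invariant subset of $X$. Two sequences are \emph{proximal} if they agree on arbitrarily long intervals, or equivalently, if $pz=pz'$ for some $p\in\beta\Z$. If $u$ is a minimal idempotent, then $uz$ is proximal to $z$ and lies in a minimal set. If $z$ lies in a minimal set, then every minimal left ideal has an idempotent fixing $z$, cf.~\cite[Chapter 19]{HS}.

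\begin{pro}\label{p5.1}
If $\chi$ has finite depth, then every minimal set is finite.
\end{pro}

\begin{proof}
Assume that $Y$ is an infinite minimal set.

\emph{Step 1: proximal points of $Y$ differ in at most one place.} If $z,z'\in Y$ are proximal, then $\{p:pz=pz'\}$ contains a minimal left ideal. It has idempotents with $uz=z$ and $vz=vz'=z'$. By Theorem \ref{t3.1}, the set where $z\ne z'$ is empty or a coset. It has arbitrarily long gaps, so it has at most one point.

Since $Y$ is infinite, it has words of every length with two extensions to the left. By compactness there are $x,x'\in Y$ which agree on $\N$ and differ at $0$. So they differ only at $0$. A point of $Y$ proximal to $x$ differs from each of $x,x'$ in at most one place, and therefore equals $x$ or $x'$.

Fix a minimal left ideal $\mathcal I$ of free ultrafilters containing $\N$. It has idempotents with $ux=ux'=x$ and $vx=vx'=x'$. Both contain $q\N$. Therefore
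\begin{equation}\label{f5.1}
 x\text{ takes both values on }q\N,\text{ for every }q\in\N.
\end{equation}

\emph{Step 2: a group topology.} Let
\[
 U_m=\{a\in\Z:x(a+t)=x(t)\text{ for }0<|t|\le m\}.
\]
Write $a_\nu\to0$ if $a_\nu$ is eventually in each $U_m$. This means that every limit point of $T^{a_\nu}x$ is $x$ or $x'$.

Let $a_\nu,b_\nu\to0$, and let $\xi(t,i,j)$ be a subsequential limit of $x(t+ia_\nu+jb_\nu)$. This is a pattern of $\chi$, and $u\xi\ne v\xi$ at $(0,0,0)$, $(0,1,0)$ and $(0,0,1)$. By Theorem \ref{t3.1}, $u\xi$ is invariant under $(0,1,-1)$. So $z=\xi(\cdot,1,-1)$ satisfies $uz=ux$, whence $z\in\{x,x'\}$. This proves $a_\nu-b_\nu\to0$.

Thus the $U_m$ form a base at $0$ of a group topology on $\Z$. It is Hausdorff because $x$ is not eventually periodic. It is totally bounded because, by minimality, each $U_m$ has bounded gaps. Let the compact metrizable group $Z$ be its completion.

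\emph{Step 3: $x$ extends continuously to $Z\setminus\{0\}$.} Otherwise there are integer sequences $b_\nu,b'_\nu$ with a common limit $\zeta\ne0$ such that $z=\lim T^{b_\nu}x$ and $z'=\lim T^{b'_\nu}x$ differ at $0$. Given $m$, choose $m'$ with $U_{m'}+U_{m'}\subseteq U_m$. Choose $t$ such that $T^tz$ agrees with $x$ on $[-m',m']$. Then $b_\nu+t$ and $b'_\nu+t$ eventually lie in $U_m$. Hence $z,z'$ are proximal, and they differ only at $0$.

As $p$ runs through the idempotents of $\mathcal I$, neither $(px)(0)$ nor $(pz)(0)$ is constant. So there are two idempotents $p,p'\in\mathcal I$ for which both values differ. Theorem \ref{t3.1}, applied to a subsequential limit of $x(t+jb_\nu)$, gives $pz=px$. Thus $z\in\{x,x'\}$ and $b_\nu\to0$, a contradiction.

\emph{Step 4: for each $t\ne0$, $x$ is constant on some progression $t+q\Z$.} Let $Z_0$ be the identity component of $Z$. The set $Z_0\setminus\{0\}$ is connected or empty, since a non-degenerate continuum has a non-cut point and $Z_0$ is homogeneous. If $t\in Z_0$, then $x$ would be constant on $t\Z\setminus\{0\}$, contrary to \eqref{f5.1}. So $t+Z_0$ avoids $0$, and $x$ is constant on a neighbourhood of it. Since $Z_0$ is the intersection of the open subgroups, $x$ is constant on the coset of $t$ modulo some open subgroup. This subgroup has finite index.

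\emph{Step 5.} For $\ell=2,3$ consider the set of pairs $(a,b)\in\Lambda_\ell\times\Lambda_\ell$ with non-zero coordinates and $F_x(a)\ne F_x(b)$. By Step 4 it is a union of cosets of finite index. By Theorem \ref{t4.2} and Lemma \ref{l2.5}(ii) there is a $q$ such that both functions $F_x$ are constant on tuples of non-zero multiples of $q$.

For $\ell=2$, \eqref{f5.1} forces $x(a)+x(-a)=1$ on $q\N$. For $\ell=3$ we then have $F_x(a)=n(3-n)$ with $n=\sum x(a_i)$, and by \eqref{f5.1} the constant value is $2$. So $x$ is never constant on a triple $a,b,-a-b$ with $a,b\in q\N$. In other words, $x(a)=x(b)$ implies $x(a+b)=x(a)$. By induction $x$ is constant on $q\N$, contradicting \eqref{f5.1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1.3}]
By Proposition \ref{p2.4}, $\chi=1_\cO$ has finite depth. By Proposition \ref{p5.1}, the orbit closure of the pair $(\chi,\check\chi)$ contains a periodic point, say of period $q$. So Theorem \ref{t4.4} applies. Consequently, for every $z\in X$ the sequence $k\mapsto z(qk)$ changes its value only on a negligible set. In particular, all points of minimal sets have period $q$. We use the following simple observation.
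\begin{itemize}
\item[$(*)$] If a finite-valued sequence changes its value only on a negligible set, then each value is taken either on a negligible set or on arbitrarily long intervals.
\end{itemize}

We claim that no sequence $c(k)=\chi(t\pm qk)$, $k\in\N$, has arbitrarily long runs of both values. Suppose that one does. For each $m$, the two-sided sequence $k\mapsto\chi(t+qk)$ then has an interval which begins with $m$ zeros and ends with $m$ ones. The partial sums of $\chi(t+qk)-\frac13$ attain their minimum over this interval at distance at least $m$ from its ends. Translating the minimum point to the origin and letting $m\to\infty$, we find $z\in X$ with
\begin{equation}\label{f5.2}
 \frac1m\sum_{k=1}^mz(-qk)\le\frac13\le\frac1m\sum_{k=0}^{m-1}z(qk),\qquad m\in\N.
\end{equation}
By $(*)$, Lemma \ref{l2.5}(i) and Theorem \ref{t4.2}, the sequence $z(qk)+z(-qk)$ is constant outside a negligible set. By \eqref{f5.2} the constant is $1$. So the right-hand average in \eqref{f5.2} is at least $\frac23-o(1)$.

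Interchanging zeros and ones, we find $z'\in X$ whose left-hand averages are at least $\frac23$ and whose right-hand averages are at most $\frac13+o(1)$. By $(*)$, the pair $(z(qk),z'(qk))$ takes each of the values $(0,1)$ and $(1,0)$ on arbitrarily long intervals. Lemma \ref{l2.5}(i) yields idempotents $u,v$ in one minimal right ideal with
\[
 (uz-vz)(0)=1,\qquad(uz'-vz')(0)=-1.
\]
But if $z=\lim T^{y_\nu}\chi$ and $z'=\lim T^{y'_\nu}\chi$, then $z$ and $z'$ are two rows of one pattern, namely a limit of $\chi(t+y_\nu+j(y'_\nu-y_\nu))$. This contradicts Theorem \ref{t3.1}, and the claim is proved.

By the claim and $(*)$, there are $q$-periodic sequences $\omega_\pm$ such that $\chi=\omega_\pm$ on $\pm\N$ outside a negligible set. By Lemma \ref{l2.5}(i) there are idempotents $u,v$ in one minimal right ideal such that $u\chi=\omega_+$ and $v\chi=\omega_-$ on $[0,q)$, and hence everywhere. By Theorem \ref{t3.1}, either $\omega_+=\omega_-$, or they have a common period $q'$ and differ on exactly one residue class modulo $q'$. This is \eqref{f1.1}.
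\end{proof}

\begin{proof}[Proof of Theorem \ref{t1.4}]
Sufficiency is Proposition \ref{p2.1}. For necessity let $\mathcal B$ be the closed algebra of sequences which, on each half-line, are the sum of an almost periodic sequence and a null sequence. It is invariant under translation, reflection and conjugation, and it contains the symbols of the elementary filters. So the proofs of Proposition \ref{p2.4} and Lemma \ref{l2.3}(i) produce only products with $m_S\in\mathcal B$. Hence the sequences
\[
 \Psi_1(N,-N)=\chi(N)+\chi(-N)\qquad\text{and}\qquad\Psi_1(N,q,-N-q)
\]
belong to $\mathcal B$, with $q$ as in the preceding proof. Being integer-valued, they are eventually periodic on $\N$. Outside a negligible set they take the periodic values obtained on replacing $\chi$ at $\pm N$ and $\pm(N+q)$ by $\omega_\pm$. So they take these values for all large $N$.

On a residue class with $\omega_+(N)=\omega_-(-N)$, the first sequence shows that there are only finitely many exceptions. On the other classes $\chi(-N)=1-\chi(N)$ for large $N$. Put $\epsilon=\chi(N+q)-\chi(N)$. Then
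\[
 \Psi_1(N,q,-N-q)=1+\chi(q)+\chi(-q)-|\epsilon|+(\chi(q)-\chi(-q))\epsilon,
\]
and this must equal its value for $\epsilon=0$. Hence $\epsilon$ cannot take both signs. So $\chi$ is eventually monotone along the class, and thus eventually constant.
\end{proof}

\section{Examples and prediction of multivariate stationary sequences}\label{s6}

For many sampling schemes the negligible set in Theorem \ref{t1.3} cannot occur. A set is \emph{uniformly recurrent} if every finite word of its indicator function recurs with bounded gaps.

\begin{cor}\label{c6.1}
Let $R_\pm\subseteq\Z$ be uniformly recurrent and let $\cO=(R_-\cap(-\N))\cup(R_+\cap\N)$. Then $\cO$ admits a closed formula if and only if, for some $q$, both sets $R_\pm$ are $q$-periodic and differ by at most one residue class modulo $q$. In particular, $R_-\cap(-\N)$ admits a closed formula if and only if $R_-$ is empty or a single residue class.
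\end{cor}

\begin{proof}
A uniformly recurrent sequence which agrees with a periodic one on arbitrarily long intervals is equal to it. Apply Theorem \ref{t1.3} and Proposition \ref{p2.1}.
\end{proof}

\begin{exe}
(i) The whole past together with the positive even integers admits a closed formula. The whole past together with the positive multiples of $3$ does not.

(ii) There is no closed formula for $\{s<0:s\not\equiv0,1\bmod7\}$, nor for $\{-\lfloor k\alpha\rfloor:k\in\N\}$ with irrational $\alpha>1$.

(iii) Let each past observation be lost independently with a fixed probability in $(0,1)$. Almost surely the remaining set has arbitrarily long runs and gaps. By Theorem \ref{t1.3} it admits no closed formula, even one that depends on the realization.
\end{exe}

Finally, let $W$ be an $n\times n$ spectral density and let $\mathcal A$ be a non-empty set of $n\times n$ matrices. The prediction problem of Helson--Lowdenslager type \cite[Section 6]{FKL} asks for
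\[
 d(\cO;\mathcal A;W)=\inf_{A\in\mathcal A}{\rm tr}\big(A\,\Delta(\cO)A^*\big),
\]
where $\Delta(\cO)$ is the prediction error matrix. Closed formulas are defined as in Definition \ref{d1.2}, with the entries of $W$ as initial functions.

\begin{thm}\label{t6.3}
Let $n\ge1$ and let $\mathcal A$ be bounded away from $0$. Suppose that a closed formula gives $d(\cO;\mathcal A;W)$ for all smooth positive definite $W$. Then $\cO$ differs from a classical set by a negligible set, and by a finite set if the formula is elementary.
\end{thm}

\begin{proof}
For $W=wI$ we have $\Delta(\cO)=d(\cO;w)I$. So $d(\cO;\mathcal A;W)$ is $d(\cO;w)$ times the positive constant $\inf_{A\in\mathcal A}{\rm tr}(AA^*)$. Apply Theorems \ref{t1.3} and \ref{t1.4}.
\end{proof}

\begin{rmk}
All three types in \eqref{f1.1} occur in every dimension for the constraint $\det A=1$ of \cite{HL}. Let $R$ be $q$-periodic with $0\notin R$. The first step of Proposition \ref{p2.1}, applied to rows, gives a closed formula for $g=I-\Pi_RI$, and hence for $\widetilde W=E(gWg^*)$. Then $\Delta(R)=\int\widetilde W\dL$, so the error for $\cO=R$ is $n(\det\Delta(R))^{1/n}$. For $\cO=R\cup(\pm q\N)$, the theorem of Helson and Lowdenslager applied to $\widetilde W$ gives the error $n\exp(\frac1n\int\log\det\widetilde W\dL)$. For $n\ge2$ we do not claim a converse of Theorem \ref{t6.3} for all finite modifications or all constraint sets.
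\end{rmk}

\begin{thebibliography}{00}

\bibitem{Al} Alekseev, V.~B.: {\it Abel's Theorem in Problems and Solutions}. Kluwer, Dordrecht, 2004.

\bibitem{BJM} Bergelson, V.; Johnson, J.~H.; Moreira, J.: New polynomial and multidimensional extensions of classical partition results. J. Combin. Theory Ser. A 147 (2017), 119--154.

\bibitem{CMP} Cheng, R.; Miamee, A.~G.; Pourahmadi, M.: Some extremal problems in $L^p(w)$. Proc. Amer. Math. Soc. 126 (1998), 2333--2340.

\bibitem{De} Deuber, W.: Partitionen und lineare Gleichungssysteme. Math. Z. 133 (1973), 109--123.

\bibitem{Eb} Eberlein, W.~F.: Abstract ergodic theorems and weak almost periodic functions. Trans. Amer. Math. Soc. 67 (1949), 217--240.

\bibitem{FKL} Frank, M.; Klotz, L.; Lasarow, A.: Extremal representations of functions of matrices and applications to multivariate prediction. arXiv:2606.19359.

\bibitem{HL} Helson, H.; Lowdenslager, D.: Prediction theory and Fourier series in several variables. Acta Math. 99 (1958), 165--202.

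\bibitem{HS} Hindman, N.; Strauss, D.: {\it Algebra in the Stone--\v{C}ech Compactification}. 2nd edition, de Gruyter, Berlin, 2012.

\bibitem{KZ} Kahane, J.-P.; \.Zelazko, W.: A characterization of maximal ideals in commutative Banach algebras. Studia Math. 29 (1968), 339--343.

\bibitem{KAMR} Kisil, A.; Abrahams, I.~D.; Mishuris, G.; Rogosin, S.: The Wiener--Hopf technique, its generalisations and applications: constructive and approximate methods. arXiv:2107.06088.

\bibitem{KL} Klotz, L.; Lasarow, A.: Extremal problems for matrix-valued polynomials on the unit circle and applications to multivariate stationary sequences. J. Approx. Theory 125 (2003), 42--62.

\bibitem{KM} Klotz, L.; Medina, J.~M.: $\mathcal J_H$-singularity and $\mathcal J_H$-regularity of multivariate stationary processes over LCA groups. Probab. Math. Statist. 41 (2021), 173--192.

\bibitem{Ko} Kolmogorov, A.~N.: Stationary sequences in Hilbert space (Russian). Bull. Math. Univ. Moscou 2 (1941), no.~6.

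\bibitem{MW} Makagon, A.; Weron, A.: $q$-variate minimal stationary processes. Studia Math. 59 (1976), 41--52.

\bibitem{Na} Nakazi, T.: Two problems in prediction theory. Studia Math. 78 (1984), 7--14.

\bibitem{Q} Qiu, Y.: On the effect of rearrangement on complex interpolation for families of Banach spaces. arXiv:1304.1403.

\bibitem{Sz} Szeg\H{o}, G.: Beitr\"age zur Theorie der Toeplitzschen Formen. Math. Z. 6 (1920), 167--202.

\bibitem{WM} Wiener, N.; Masani, P.: The prediction theory of multivariate stochastic processes, I. The regularity condition. Acta Math. 98 (1957), 111--150.

\bibitem{Ya} Yaglom, A.~M.: On problems about the linear interpolation of stationary random sequences and processes (Russian). Uspekhi Mat. Nauk 4 (1949), no.~4, 173--178.

\end{thebibliography}

\end{document}
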